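# Gibbs sampling for Gaussian hierarchical models with unknown variances: A rank criterion for geometric ergodicity

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Gibbs sampler for a Gaussian linear hierarchical model depends on how the location parameters are parametrized and grouped into blocks. This paper determines exactly which choices give a geometrically ergodic chain. We assume that the posterior is proper, that the unknown variances are scalars updated separately from the locations, and that their priors are independent, are smooth and log-concave on the log scale, and have power tails. Improper power priors, inverse gamma priors and half-$t$ priors all qualify. The prior tails and the ranks of the design matrices single out finitely many subspaces, and the sampler is geometrically ergodic if and only if each of them is the sum of its intersections with the blocks. From this criterion we deduce a conjecture of Tan and Hobert: for the one-way model with a flat prior on the mean and power priors on the variances, the sampler of van Dyk and Meng is geometrically ergodic whenever the posterior is proper. An inverse gamma prior on the random effects variance destroys this property. We also settle the question for centered nested models, and show that, under proper conjugate priors, updating two crossed factors in separate blocks never gives a geometrically ergodic chain.

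*Key words and phrases.* Blocking, Convergence rate, Hierarchical centering, Improper prior, Invariant mean, Linear mixed model, Spectral gap

## 1 Introduction

In the one-way random effects model, the observations are

$$Y_{ij}=\theta_i+\varepsilon_{ij},\qquad i=1,\dots,q,\quad j=1,\dots,m_i, \tag{1}$$

where the $\theta_i\sim \mathrm N(\mu,\sigma_1^2)$ and the $\varepsilon_{ij}\sim\mathrm N(0,\sigma_2^2)$ are independent. Give $\mu$ a flat prior, and give the variances independent priors with densities

$$(\sigma_k^2)^{-(a_k+1)}\exp(-b_k/\sigma_k^2),\qquad b_k\ge 0. \tag{2}$$

This family contains the inverse gamma priors and, for $b_k=0$, the improper *power priors*, among them a default recommended by Gelman (2006).

For power priors, Tan and Hobert (2008) proved under mild conditions that the Gibbs sampler alternating between $(\mu,\theta)$ and $(\sigma_1^2,\sigma_2^2)$ is geometrically ergodic. That property is what justifies regenerative standard errors (Hobert, Jones, Presnell and Rosenthal, 2002). They noted that their drift function does not suit the sampler of van Dyk and Meng (2001), which alternates between $\theta$ and $(\mu,\sigma_1^2,\sigma_2^2)$. They conjectured that this chain is geometrically ergodic too.

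Behind their question is a general one. A user must choose a parametrization, a blocking and a prior, and a drift function built for one choice says little about the others. Which choices lead to geometric ergodicity? We give a necessary and sufficient condition.

Let $x\in\mathbb R^n$ collect the location parameters, in any linear parametrization. Let $\sigma_1,\dots,\sigma_r$ be the unknown standard deviations, with $r\geq1$, and put $t_k=\log\sigma_k$ and $t_0=0$. We consider posterior densities

$$\pi(x,t)\propto\exp\Big\{-\frac12\sum_{k=0}^r e^{-2t_k}Q_k(x)-\sum_{k=1}^r\phi_k(t_k)\Big\},\qquad Q_k(x)=|A_kx-y_k|^2 . \tag{3}$$

Here $A_k$ is a known $d_k\times n$ matrix, nonzero for $k\geq1$, and $y_k$ is a known vector. Component $0$ gathers all Gaussian factors with known variance, such as a normal prior on fixed effects, and we take $A_0=0$ if there are none. The function $\phi_k(s)$ is $d_ks$ minus the log prior density of $t_k$ at $s$. Our assumption on the priors is as follows.

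**(A)** Each $\phi_k$ is convex and continuously differentiable, and $\phi_k(s)-w_ks$ is bounded on $[0,\infty)$ for some constant $w_k$.

We write $w_k=d_k+2a_k$, so that the prior density of $\sigma_k^2$ has order $(\sigma_k^2)^{-(a_k+1)}$ at infinity. The priors (2) satisfy (A). So does a half-$t$ prior on $\sigma_k$, with $2a_k$ equal to its degrees of freedom.

A *blocking* is a family of subspaces $V_1,\dots,V_J$ that span $\mathbb R^n$. They may overlap. The $j$th *location step* redraws $x$ from its conditional distribution on $x+V_j$, given $t$. The $k$th *variance step* redraws $t_k$ given everything else. A *systematic scan* performs these $J+r$ steps in a fixed order, and a *random scan* picks one of them with fixed positive probabilities. The variances are independent given $x$, so a joint update of them is covered.

For $S\subset\{0,\dots,r\}$ and $D\subset\{1,\dots,r\}$, define

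$$L_S=\bigcap_{k\in S}\ker A_k,\qquad \operatorname{rk}(S)=n-\dim L_S,\qquad w(D)=\sum_{k\in D}w_k .$$

Call a set $S$ containing $0$ a **trap** if

$$w(S\setminus S')\ \ge\ \operatorname{rk}(S)-\operatorname{rk}(S')\qquad\text{whenever } 0\in S'\subset S. \tag{4}$$

Call a subspace $L$ **aligned** if $L=\sum_j(L\cap V_j)$.

Let $\Pi f=\int f\,d\pi$, and let $\overline g_N$ be the average of $g$ over $N$ iterations. Geometric ergodicity is meant for $\pi$-almost every starting point (see Appendix A).

**Theorem 1.** *Suppose that (A) holds and that the posterior (3) is proper. For any systematic or random scan $K$, the following are equivalent.*

*(a) $L_S$ is aligned for every trap $S$.*

*(b) $\|K-\Pi\|<1$ as an operator on $L_2(\pi)$.*

*(c) $K$ is geometrically ergodic.*

*(d) For the stationary chain, $\sup_N N\operatorname{Var}(\overline g_N)<\infty$ for every $g\in L_2(\pi)$.*

*If these conditions fail, then there is a constant $C$ such that, for all large $N$,*

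$$\int\|K^N(z,\cdot)-\pi\|_{\rm TV}\,\pi(dz)\ge \exp(-C\sqrt N\log N). \tag{5}$$

*If they hold, $K$ is a systematic scan and $\mathbb R^n=V_1\oplus\dots\oplus V_J$, then convergence is geometric from every point $(x,t)$ with $Q_1(x),\dots,Q_r(x)>0$.*

Condition (a) is a finite computation with ranks, and it does not involve the responses. To see what it means, suppose the variances outside $S$ are huge and those in $S$ are not. Then $x$ lies far out in a thin tube around $L_S$, and block $j$ can take long steps only within $L_S\cap V_j$. If $L_S$ is not aligned, the chain moves slowly in some direction unless the tube widens. Multiplying the standard deviations in $S\setminus S'$ by $e^s$ increases the volume of the tube at exponential rate $\operatorname{rk}(S)-\operatorname{rk}(S')$, and decreases the density at rate $w(S\setminus S')$. A trap is a tube that gains no mass by widening. Improper priors can therefore improve convergence, as they do in the following case.

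**Corollary 1.** *Consider model (1) with a flat prior on $\mu$ and priors (2), and suppose the posterior is proper. The single-site Gibbs sampler and the sampler of van Dyk and Meng are geometrically ergodic if and only if $a_1<0$. In particular, both are geometrically ergodic whenever $b_1=0$, and neither is when $\sigma_1^2$ has a proper inverse gamma prior.*

Earlier results for unknown variances are mostly sufficient conditions obtained from drift functions. Hobert and Geyer (1998) and Jones and Hobert (2004) treat block and single-site samplers for (1) with a normal prior on $\mu$, under restrictions on the hyper-parameters and sample sizes. For general mixed models, Johnson and Jones (2010), Román and Hobert (2012, 2015), Abrahamsen and Hobert (2017) and de la Cruz and Humeniy (2026) update all locations together. This corresponds to $J=1$, where every subspace is aligned, so Theorem 1 requires only propriety. Román and Hobert (2012) identified that as the best possible conclusion. The obstruction described above arises only when $J>1$.

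When the variances are known, every blocking is geometrically ergodic, and attention has centered on the rate (Roberts and Sahu, 1997; Zanella and Roberts, 2021). The closest antecedent of our negative results is Papaspiliopoulos and Roberts (2008). They showed that, in two-level models with non-Gaussian errors of known scale, a Gibbs sampler can behave like a random walk in the tails. Chlebicka, Łatuszyński and Miasojedow (2025) proved that the existence of a spectral gap does not depend on the scan. Mak and Hobert (2026) proved that coarser blockings inherit a gap from the single-site sampler, and showed by example that two blockings can behave differently. We know of no previous characterization of the blockings that have a gap when the variances are unknown.

Section 2 proves that (a) is sufficient, and Section 3 proves that it is necessary. Section 4 applies the theorem to one-way, nested and crossed models, and Section 5 discusses its scope. Facts about Markov operators are collected in Appendix A, and the proofs of the auxiliary estimates are in Appendix B.

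## 2 Geometric Ergodicity When Every Trap Is Aligned

### 2.1 The conditional distributions

From now on, (A) holds and the posterior is proper. Propriety forces $w_k>0$ and $\operatorname{rk}(\{0,\dots,r\})=n$. Convexity gives $\phi_k'\le w_k$ and $\phi_k'(s)\to w_k$ as $s\to\infty$. Put $w_k^-=\lim_{s\to-\infty}\phi_k'(s)\in[-\infty,w_k]$.

Quantities indexed by $k$ are extended to sets by summation, as for $w$. The letters $c$ and $C$ denote positive constants that may change from line to line, and $\asymp$ means equality up to such constants.

Given $t$, the vector $x$ is normal with precision matrix

$$H=H(t)=\sum_{k=0}^r e^{-2t_k}A_k^TA_k .$$

Its mean $\hat x=\hat x(t)$ minimizes $\sum_ke^{-2t_k}Q_k(x)$. Calling the minimum $\mathrm{RSS}(t)$, we have

$$\pi(t)\propto\det H(t)^{-1/2}\exp\Big\{-\tfrac12\mathrm{RSS}(t)-\sum_{k\ge1}\phi_k(t_k)\Big\}. \tag{6}$$

We use the notation

$$|v|_t^2=v^THv,\qquad \xi=H^{1/2}(x-\hat x),\qquad \chi_k=e^{-2t_k}Q_k(x),$$

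$$h_k=e^{-2t_k}\operatorname{tr}(A_kH^{-1}A_k^T),\qquad S_t(u)=\{k: t_k\le u\}.$$

Let $O_j$ be the orthogonal projection onto $H^{1/2}V_j$. The $j$th location step replaces $O_j\xi$ by a fresh standard normal vector in that subspace, and leaves $t$ and $(I-O_j)\xi$ unchanged.

The next three lemmas are proved in Appendix B.

**Lemma 1.** *The following hold uniformly in $t$ and $t'$.*

*(i) $|\hat x(t)|\le C$ and $\|H^{-1}A_k^T\|\le Ce^{2t_k}$.*

*(ii) $\frac12\log\dfrac{\det H(t')}{\det H(t)}=\displaystyle\int_{\mathbb R}\big[\operatorname{rk}S_{t'}(u)-\operatorname{rk}S_t(u)\big]\,du+O(1)$.*

*(iii) For a fixed linear functional $\ell\neq0$, the standard deviation of $\ell(x)$ given $t$ is $\asymp e^{\vartheta(t)}$, where $\vartheta(t)=\min\{u:\ell\text{ vanishes on }L_{S_t(u)}\}$.*

*(iv) $h(S)\le\operatorname{rk}(S)$ for every $S$, with equality for $S=\{0,\dots,r\}$. If $t_{k'}-t_k\ge M$ for all $k\in S$ and $k'\notin S$, then $h(S)\ge\operatorname{rk}(S)-Ce^{-2M}$.*

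**Lemma 2.** *Fix $k\ge1$ and $x$ with $Q_k(x)>0$. Under the conditional distribution of $t_k$ given $x$:*

*(i) $\chi_k$ is stochastically smaller than a chi-squared variable with $w_k$ degrees of freedom.*

*(ii) $\mathrm E[g(t_k)\chi_k]=\mathrm E[g(t_k)\phi_k'(t_k)-g'(t_k)]$ for every bounded $g$ with a bounded continuous derivative.*

*(iii) The density of $t_k$ is at most $w_k$, and $\Pr(t_k>t^*+s)\le Ce^{-w_ks}$ for $s\geq0$, where $t^*=\frac12\log^+Q_k(x)$.*

**Lemma 3.** *Let $D\subset\{1,\dots,r\}$ be nonempty.*

*(i) If the $Q_k$, $k\in D$, have a common zero, then $w^-(D)<\operatorname{rk}(D)$.*

*(ii) $w(D)>n-\operatorname{rk}(\{0,\dots,r\}\setminus D)$.*

### 2.2 An invariant mean

Each step $P$ is an orthogonal projection on $L_2(\pi)$. If $z$ and $z'$ are the states before and after the step in stationarity, then $(z,z')$ is exchangeable and $\|f-Pf\|^2=\frac12\mathrm E(f(z)-f(z'))^2$. Define

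$$\mathcal E(f)=\sum_P\|f-Pf\|^2,$$

where the sum is over the $J+r$ steps. The goal of this section is the following inequality.

**Proposition 1.** *If (a) holds, then $\operatorname{Var}_\pi f\le C\,\mathcal E(f)$ for all $f\in L_2(\pi)$.*

We argue by contradiction, so **for the rest of Section 2 we assume that no such $C$ exists**. We first build a mean that is invariant under every step and puts no mass on bounded sets of $t$. The link between spectral gaps and invariant means is classical for group actions (Rosenblatt, 1981; Schmidt, 1981). We then compute the mean of $\chi_k$ in two ways and compare the answers.

For any $f$ we have $\mathcal E(f)\ge\mathcal E(f^+)+\mathcal E(f^-)$. Subtracting a median and keeping the positive or the negative part therefore gives functions $f_i\ge0$ with

$$\|f_i\|=1,\qquad \pi(f_i>0)\le\tfrac12,\qquad \mathcal E(f_i)\to0 .$$

Let $\nu_i=f_i^2\pi$. For every step $P$, exchangeability and Cauchy–Schwarz give

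$$\|\nu_iP-\nu_i\|_{\rm TV}\le \mathrm E|f_i^2(z)-f_i^2(z')|\le2\sqrt{2\mathcal E(f_i)}\to0 .$$

For bounded $W$, let $\mathbb M(W)$ be the limit of $\int W\,d\nu_i$ along a fixed free ultrafilter. Then $\mathbb M$ is linear and positive, $\mathbb M(1)=1$, and $\mathbb M(PW)=\mathbb M(W)$ for every step. We identify sets with their indicators.

For unbounded $W\ge0$, put $\mathbb M(W)=\sup_R\mathbb M(W\wedge R)$. This extension is additive, because

$$(W+W')\wedge R\le W\wedge R+W'\wedge R\le (W+W')\wedge2R .$$

It thus defines a positive linear functional on $\{W:\mathbb M|W|<\infty\}$, and Cauchy–Schwarz holds for it. We need two further properties:

$$W\ge0,\ \ \mathbb M(W)<\infty\quad\Longrightarrow\quad \mathbb M(W1_{\{W>R\}})\to0\ \text{ as }R\to\infty; \tag{7}$$

$$P(W^2)\le C\ \text{ a.e.}\quad\Longrightarrow\quad\mathbb M(W^2)\le C\ \text{ and }\ \mathbb M(W)=\mathbb M(PW). \tag{8}$$

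For (7), use $W1_{\{W>R\}}\le2(W-W\wedge \frac R2)$. For (8), apply invariance to $W^2\wedge R$ and to the truncation of $W$ at $\pm R$, which differs from $W$ by at most $W^2/R$.

**Lemma 4.** *$\mathbb M(|t|\le R)=0$ for every $R$.*

*Proof.* By (8), $\mathbb M|O_j\xi|^2\le n$. On $\{|t|\le R\}$ we have $\sum_jO_j\ge cI$, and hence $|x|^2\le C(1+\sum_j|O_j\xi|^2)$, with constants depending on $R$. So $\mathbb M(|t|\le R,\,|x|>R')\to0$ as $R'\to\infty$. It remains to show that $\nu_i(\mathcal C)\to0$ for each compact set $\mathcal C$ of states.

Let $K_0$ perform all location steps and then all variance steps. After the location steps, $x$ is normal. Its mean and covariance are continuous in the initial state, and the covariance is nonsingular because the $V_j$ span $\mathbb R^n$. Choose a ball $B$ with $\pi(x\in B)\ge\frac34$, and set $\nu_*(dx,dt)=1_B(x)\,dx\,\pi(dt\mid x)$. Then $K_0(z,\cdot)\ge\epsilon\nu_*$ on $\mathcal C$ for some $\epsilon>0$, so

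$$\epsilon\,\nu_i(\mathcal C)\,\nu_*(f_i=0)\le(\nu_iK_0)(f_i=0)\le\|\nu_iK_0-\nu_i\|_{\rm TV}\to0 .$$

Now $\pi(f_i=0,\,x\in B)\ge\frac14$, and the restriction of $\pi$ to $\{x\in B\}$ is absolutely continuous with respect to $\nu_*$. Hence $\nu_*(f_i=0)$ is bounded away from zero, and $\nu_i(\mathcal C)\to0$. $\square$

### 2.3 Two calculations of the same moment

In this subsection, $k\geq1$ and $g=g(t)$ is a smooth function with values in $[0,1]$. The first calculation uses the variance steps.

**Lemma 5.** *We have $\mathbb M(\chi_k)\le w_k$. If $|\nabla g|\le\delta$, then*

$$\Big(\inf_{g>0}\phi_k'(t_k)\Big)\mathbb M(g)-\delta\ \le\ \mathbb M(g\chi_k)\ \le\ \Big(\sup_{g>0}\phi_k'(t_k)\Big)\mathbb M(g)+\delta ,$$

*where the lower bound is asserted when the infimum is finite.*

*Proof.* Let $P$ be the $k$th variance step. By Lemma 2(i) and (8), $\mathbb M(g\chi_k)=\mathbb M(P(g\chi_k))$. By Lemma 2(ii), $P(g\chi_k)=P(g\phi_k'-\partial_kg)$. Bound $\phi_k'$ and $\partial_k g$, and use $\mathbb M(Pg)=\mathbb M(g)$. The first assertion is the case $g=1$. $\square$

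The second calculation uses the location steps. Say that component $k$ is *mobile* on a set of values of $t$ if there is a constant $C$ with the following property. For every $t$ in the set and every row $a^T$ of $A_k$,

$$e^{-t_k}H^{-1}a=\sum_jv_j\qquad\text{for some }v_j\in V_j\text{ with }|v_j|_t\le C . \tag{9}$$

We may take the $v_j$ to be continuous in $t$, by minimizing $\sum_j|v_j|_t^2$.

**Lemma 6.** *If $k$ is mobile on $\{g>0\}$, then*

$$\mathbb M(g\chi_k)=\mathbb M(gh_k)+\mathbb M\big(g\,e^{-2t_k}Q_k(\hat x)\big).$$

*Proof.* Fix a row $a^T$ of $A_k$, and let $y$ be the corresponding entry of $y_k$. On $\{g>0\}$ define

$$b=e^{-t_k}H^{-1/2}a,\qquad b_j=H^{1/2}v_j,\qquad Y_j=\langle b_j,\xi\rangle,\qquad Y=\sum_jY_j=\langle b,\xi\rangle,$$

$$\rho=e^{-t_k}(a^T\hat x-y),\qquad W=\rho+Y=e^{-t_k}(a^Tx-y).$$

Set all of these to zero on $\{g=0\}$. Note that $|b|^2\le h_k\le n$.

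Let $P_j$ be the $j$th location step. Since $P_j(Y_j^2)=|b_j|^2\le C$, (8) gives $\mathbb M(Y^2)<\infty$. Also $\mathbb M(W^2)\le\mathbb M(\chi_k)<\infty$, and hence $\mathbb M(\rho^2)<\infty$.

Take a bounded smooth $\lambda_R$ with $0\le\lambda_R'\le1$ and $\lambda_R(s)=s$ for $|s|\le R$. The vector $b_j$ lies in the range of $O_j$, so Gaussian integration by parts gives

$$P_j\big(Y_j\lambda_R(W)\big)=\langle b_j,b\rangle P_j\big(\lambda_R'(W)\big),\qquad P_j\big(Y_j\lambda_R(\rho)\big)=0 .$$

Multiply by $g$, apply (8), and sum over $j$. This yields

$$\mathbb M\big(gY\lambda_R(W)\big)=\mathbb M\big(g|b|^2\lambda_R'(W)\big),\qquad \mathbb M\big(gY\lambda_R(\rho)\big)=0 .$$

By (7) and Cauchy–Schwarz we may let $R\to\infty$, obtaining $\mathbb M(gYW)=\mathbb M(g|b|^2)$ and $\mathbb M(gY\rho)=0$. Since $W^2=\rho^2+YW+Y\rho$, it follows that

$$\mathbb M(gW^2)=\mathbb M(g\rho^2)+\mathbb M(g|b|^2).$$

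Summing over the rows of $A_k$ proves the lemma. $\square$

Alignment enters the argument only through mobility. Let $B_1,\dots,B_p$ be an ordered partition of $\{0,\dots,r\}$, and put $S_l=B_1\cup\dots\cup B_l$. For $M>0$, let $\mathcal T_M$ be the set of $t$ such that

- $|t_k-t_{k'}|\le2M$ when $k$ and $k'$ are in the same class;
- $t_{k'}-t_k\ge M$ when $k'$ is in a later class than $k$.

**Lemma 7.** *If $L_{S_1},\dots,L_{S_{l-1}}$ are aligned, then every $k\in S_l\setminus\{0\}$ is mobile on $\mathcal T_M$.*

*Proof.* It suffices to treat $k\in B_l$. Constants may depend on $M$. Write $L^i=L_{S_i}$ and $\tau_i=\min_{k'\in B_i}t_{k'}$. The space $L^0=\mathbb R^n$ is also aligned.

The vector $v=e^{-t_k}H^{-1}a$ satisfies $|v|_t^2\le h_k\le n$, and $|v|\le Ce^{\tau_l}$ by Lemma 1(i). Decompose it orthogonally as $v=v^1+\dots+v^l$, with $v^i\in L^{i-1}\ominus L^i$ for $i<l$ and $v^l\in L^{l-1}$. Then $|v^l|\le Ce^{\tau_l}$, and for $i<l$,

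$$|v^i|\le\operatorname{dist}(v,L^i)\le C\sum_{k'\in S_i}|A_{k'}v|\le Ce^{\tau_i}|v|_t\le Ce^{\tau_i}.$$

Since $L^{i-1}$ is aligned, $v^i=\sum_jv^i_j$ with $v^i_j\in V_j\cap L^{i-1}$ and $|v_j^i|\le C|v^i|$. On $L^{i-1}$ we have $|\cdot|_t\le Ce^{-\tau_i}|\cdot|$. Thus $|v_j^i|_t\le C$, and $v_j=\sum_iv_j^i$ satisfies (9). $\square$

### 2.4 A proof of Proposition 1

Let $\Omega$ be the closure of $\{(t_k-t_{k'})_{k,k'}:t\in\mathbb R^r\}$ in the compact space $[-\infty,\infty]^{(r+1)^2}$. By the Riesz representation theorem, $\mathbb M$ acts on continuous functions on $\Omega$ as a Borel probability measure.

Each point of $\Omega$ determines an ordered partition of $\{0,\dots,r\}$. Two indices share a class when their difference is finite, and $k'$ is in a later class than $k$ when $t_{k'}-t_k=+\infty$. Fix an ordered partition $B_1,\dots,B_p$ whose probability $\omega$ is positive.

Choose smooth functions $\gamma_0,\gamma_1:\mathbb R\to[0,1]$ as follows. The function $\gamma_0$ equals $1$ on $[-1,1]$ and $0$ outside $(-2,2)$. The function $\gamma_1$ equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. Define

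$$g_M(t)=\prod_{k,k'\text{ in one class}}\gamma_0\Big(\frac{t_{k'}-t_k}M\Big)\prod_{k'\text{ later than }k}\gamma_1\Big(\frac{t_{k'}-t_k}M\Big).$$

Then $\{g_M>0\}\subset\mathcal T_M$ and $|\nabla g_M|\le C/M$. By dominated convergence on $\Omega$, $\mathbb M(g_M)\to\omega$ as $M\to\infty$. If $p=1$, then $g_M$ has compact support because $t_0=0$, which contradicts Lemma 4. So $p\ge2$.

Along a subsequence of $M\to\infty$, the finite limits

$$\overline\chi_k=\omega^{-1}\lim\mathbb M(g_M\chi_k)\quad(k\ge1),\qquad\overline h_k=\omega^{-1}\lim\mathbb M(g_Mh_k)\quad(k\ge0)$$

exist. Say that $k$ is *high* if its class comes after that of $0$, and *low* if its class comes before that of $0$. On $\mathcal T_M$, high indices have $t_k\ge M$ and low indices have $t_k\le-M$. Lemma 5 gives

$$\overline\chi_k\le w_k,\qquad \overline\chi_k=w_k\ \text{ for high }k,\qquad\overline\chi_k\le w_k^-\ \text{ for low }k. \tag{10}$$

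Lemma 1(iv) gives

$$\overline h(S)\le\operatorname{rk}(S)\ \text{ for all }S,\qquad\overline h(S_l)=\operatorname{rk}(S_l)\ \text{ for }1\le l\le p. \tag{11}$$

If $L_{S_1},\dots,L_{S_{l-1}}$ are aligned and $k\in S_l\setminus\{0\}$, then Lemmas 6 and 7 give

$$\overline\chi_k\ge\overline h_k,\qquad\text{with equality for high }k. \tag{12}$$

The equality holds because $e^{-2t_k}Q_k(\hat x)\le Ce^{-2M}$ for high $k$, by Lemma 1(i). We now reach a contradiction in three steps.

*Step 1: $0\in B_1$.* Otherwise every index in $B_1$ is low. Then (10)–(12), with $l=1$, give

$$w^-(B_1)\ge\overline\chi(B_1)\ge\overline h(B_1)=\operatorname{rk}(B_1).$$

By Lemma 3(i), the $Q_k$, $k\in B_1$, have no common zero, so their sum is at least some $c>0$. Hence $\chi(B_1)\ge ce^{2M}$ on $\mathcal T_M$. Lemma 5 now gives $ce^{2M}\mathbb M(g_M)\le w(B_1)$, which is false for large $M$.

*Step 2: every $L_{S_l}$ is aligned.* Suppose this is true for all smaller values of $l$. For $0\in S'\subset S_l$, (10)–(12) give

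$$w(S_l\setminus S')\ge\overline\chi(S_l\setminus S')\ge\overline h(S_l)-\overline h(S')\ge\operatorname{rk}(S_l)-\operatorname{rk}(S').$$

So $S_l$ is a trap, and $L_{S_l}$ is aligned by (a).

*Step 3: the last class.* Every index in $B_p$ is high, and (12) applies with $l=p$. Therefore

$$w(B_p)=\overline\chi(B_p)=\overline h(B_p)=n-\operatorname{rk}(S_{p-1}).$$

This contradicts Lemma 3(ii), and Proposition 1 is proved. $\square$

## 3 Slow Convergence When a Trap Is Not Aligned

### 3.1 A test function

Let $S$ be a trap for which $L_S$ is not aligned. Choose a linear functional $\ell$ that vanishes on every $L_S\cap V_j$ but not on $L_S$. Put

$$\kappa=w(\{0,\dots,r\}\setminus S),\qquad\alpha=2\kappa+1,\qquad\tau(t)=\max_{k\in S}t_k\ge0 .$$

Here $\kappa>0$, since $L_S\neq\{0\}$. For large $T$, let $\eta=rT^{-1}\log T$ and define

$$\psi(x)=\min\{1,e^{-T}|\ell(x)|\}^\alpha,\qquad G(t)=e^{-\eta\tau(t)},\qquad g=(G-e^{-\eta T/2})^+,\qquad f=\psi g .$$

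The factor $\psi$ selects the tail of the slow variable $\ell(x)$, and $g$ keeps the state inside the tube. No constant in this section depends on $T$.

Given $t$, the variable $\ell(x)$ is normal with bounded mean and standard deviation $\asymp e^{\vartheta(t)}$, by Lemma 1. So for $m\in\{2,4\}$,

$$\mathrm E(\psi^m\mid t)\asymp\min\{1,e^{\vartheta(t)-T}\}^{m\alpha}\ \text{ if }\vartheta(t)\ge0,\qquad \mathrm E(\psi^m\mid t)\le Ce^{-m\alpha T/2}\ \text{ if }\vartheta(t)\le T/2. \tag{13}$$

Let $I(u)=\mathrm E_\pi[\psi^21_{\{\tau\le u\}}]$. The trap inequality is used in the next lemma only.

**Lemma 8.** *$I(1)\ge ce^{-\kappa T}$ and $I(T/2)\le CT^rI(1)$.*

*Proof.* Consider the box where $t_k\in[0,1]$ for $k\in S\setminus\{0\}$ and $t_k\in[T,T+1]$ for $k\notin S$. On it, $\mathrm{RSS}$ and $\det H$ are bounded above, so $\pi(t)\ge ce^{-\kappa T}$ by (6). Also $\vartheta(t)\ge T$, because $\ell$ does not vanish on $L_S$. The first claim follows from (13).

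The region $\{\vartheta\le T/2\}$ contributes at most $Ce^{-\alpha T}\le CI(1)$ to $I(T/2)$. Now take $t$ with $\tau(t)\le T/2<\vartheta(t)$. Form $t^\circ$ by replacing each positive $t_k$ with $k\in S$ by its fractional part. Then $\tau(t^\circ)\le1$. Moreover $\vartheta(t^\circ)=\vartheta(t)$, because $S_{t^\circ}(u)=S_t(u)$ for $u\ge T/2$.

We claim that $\pi(t)\le C\pi(t^\circ)$. Evaluating the weighted sum of squares at the bounded vector $\hat x(t)$ shows that $\mathrm{RSS}(t^\circ)\le\mathrm{RSS}(t)+C$. By (A),

$$\sum_k\big[\phi_k(t_k)-\phi_k(t_k^\circ)\big]=\int_0^\infty w\big(S\setminus S_t(u)\big)\,du+O(1).$$

For $u<0$, the sets $S_{t^\circ}(u)$ and $S_t(u)$ coincide. For $u\ge0$, we have $0\in S_t(u)$ and $S_{t^\circ}(u)\subset S\cup S_t(u)$. Submodularity of rank and (4) then give

$$\operatorname{rk}S_{t^\circ}(u)-\operatorname{rk}S_t(u)\le\operatorname{rk}(S)-\operatorname{rk}\big(S\cap S_t(u)\big)\le w\big(S\setminus S_t(u)\big).$$

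The claim follows from (6) and Lemma 1(ii).

By (13), $\mathrm E(\psi^2\mid t)\asymp\mathrm E(\psi^2\mid t^\circ)$. The map $t\mapsto t^\circ$ is a translation on each of at most $T^r$ pieces, so integrating over $t$ completes the proof. $\square$

**Proposition 2.** *We have $0\le f\le1$ and, as $T\to\infty$,*

$$\|f\|^2\ge ce^{-\kappa T},\qquad(\Pi f)^2=o(\|f\|^2),\qquad\mathcal E(f)\le C\Big(\frac{\log T}T\Big)^2\|f\|^2 .$$

*Proof.* For large $T$, $g\ge\frac12$ on $\{\tau\le1\}$. Hence $\|f\|^2\ge I(1)/4\geq ce^{-\kappa T}$. Splitting according to whether $|\ell(x)|\le e^{T/2}$ gives

$$\Pi f\le e^{-\alpha T/2}+\|f\|\,\pi\big(|\ell(x)|>e^{T/2}\big)^{1/2}=o(\|f\|).$$

*Location steps.* Let $x'$ be the result of the $j$th location step $P$, in stationarity. Given $t$, the variable $\Delta=\ell(x')-\ell(x)$ is centered normal with variance $2\sup\{\ell(v)^2:v\in V_j,\ |v|_t\le1\}$. Since $\ell$ vanishes on $V_j\cap L_S$,

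$$|\ell(v)|\le C\sum_{k\in S}|A_kv|\le Ce^{\tau(t)}|v|_t\qquad(v\in V_j).$$

So the standard deviation of $\Delta$ is at most $Ce^{T/2}$ wherever $g>0$. Also

$$|\psi(x)-\psi(x')|\le\alpha\max\{\psi(x),\psi(x')\}^{1-1/\alpha}e^{-T}|\Delta| .$$

Hölder's inequality yields

$$\|f-Pf\|^2\le C\|f\|^{2-2/\alpha}\big(\mathrm E\,g^2|e^{-T}\Delta|^{2\alpha}\big)^{1/\alpha}\le C\|f\|^{2-2/\alpha}e^{-T}\le Ce^{-T/2}\|f\|^2 .$$

*Variance steps.* Updating $t_k$ with $k\notin S$ does not change $f$. Let $P$ update $t_k$ with $k\in S$, and call the result $t'$. By exchangeability we may restrict attention to the event $\tau(t')>\tau(t)$, on which

$$0\le g(t)-g(t')\le\eta\,G(t)1_{\{\tau(t)\le T/2\}}\,(t_k'-t_k^+)^+ .$$

By Lemma 2(iii), the conditional second moment of $(t_k'-t_k^+)^+$ given $(x,t)$ is at most

$$C\big(1+e^{-2t_k^+}Q_k(x)\big)\le C(1+|\xi|^2).$$

The last inequality uses $Q_k(x)\le2Q_k(\hat x)+2e^{2t_k}|\xi|^2$. By Cauchy–Schwarz and (13),

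$$\mathrm E\big[\psi^2(1+|\xi|^2)\mid t\big]\le C\,\mathrm E(\psi^2\mid t)+Ce^{-\alpha T}.$$

Finally, $G\le g+e^{-\eta T/2}$ and $e^{-\eta T}=T^{-r}$. Combining these bounds with Lemma 8 gives

$$\|f-Pf\|^2\le C\eta^2\big(\|f\|^2+T^{-r}I(T/2)+e^{-\alpha T}\big)\le C\eta^2\|f\|^2 .\qquad\square$$

### 3.2 A proof of Theorem 1

If (a) holds, then Proposition 1 and Lemma 9(i) in Appendix A give (b). Condition (b) implies (c) by the first result cited in Appendix A. It implies (d) because the autocovariances decay geometrically. The assertion about individual starting points is proved in Appendix B.4.

Suppose that (a) fails. Proposition 2 and Lemma 9(ii) show that, for large $T$,

$$\langle f,K^Nf\rangle-(\Pi f)^2\ge\tfrac14\|f\|^2\ge ce^{-\kappa T}\qquad\text{for }0\le N\le c\,T^2/(\log T)^2 . \tag{14}$$

Since $0\le f\le1$, the left side is at most the integral in (5). Taking $T$ to be a large multiple of $\sqrt N\log N$ proves (5). By the second result cited in Appendix A, (c) fails, and hence so does (b).

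For fixed $N$ and large $T$, (14) also gives $N\operatorname{Var}(\overline f_N)\ge N\|f\|^2/4$. The continuous seminorms $g\mapsto(N\operatorname{Var}\overline g_N)^{1/2}$ on $L_2(\pi)$ are therefore not uniformly bounded. By the Banach–Steinhaus theorem, (d) fails. $\square$

## 4 Examples

### 4.1 The one-way model

*Proof of Corollary 1.* Here $x=(\mu,\theta)$, $A_0=0$, $Q_1=\sum_i(\theta_i-\mu)^2$ and $Q_2=\sum_{i,j}(y_{ij}-\theta_i)^2$. The spaces $L_{\{0\}}$, $L_{\{0,2\}}$ and $L_{\{0,1,2\}}$ are coordinate subspaces, so they are aligned for any partition of the coordinates.

The remaining space $L_{\{0,1\}}$ is spanned by $(1,\dots,1)$. It is not aligned when $\mu$ and $\theta$ are updated separately. The set $\{0,1\}$ is a trap exactly when $q+2a_1\ge q$. Thus (a) holds if and only if $a_1<0$. This applies both to the single-site sampler and to the *split* sampler, whose steps update $\theta$, $\mu$, $t_1$ and $t_2$. If $b_1=0$, then Lemma 3(i) with $D=\{1\}$ shows that propriety forces $a_1<0$.

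Let $\mathcal E$ be the form of the split sampler, and $\mathcal E'$ that of the two steps of van Dyk and Meng. We show that $\mathcal E\asymp\mathcal E'$. Enlarging a block can only increase $\|f-Pf\|$, so $\mathcal E\le3\mathcal E'$.

For the reverse bound, condition on $\theta$. Then $t_2$ is independent of $(\mu,t_1)$. Put $s^2=\sum_i(\theta_i-\overline\theta)^2+2b_1$. The variables $u=\sqrt q(\mu-\overline\theta)/s$ and $v=t_1-\log s$ have density proportional to

$$\exp\{-\tfrac12e^{-2v}(u^2+1)-w_1v\},$$

which does not depend on $\theta$. This is a proper density of the form (3) with $n=r=J=1$, so Proposition 1 applies to it. Tensorization of variance then gives $\mathcal E'\le C\mathcal E$. Propositions 1 and 2 therefore hold with $\mathcal E'$ in place of $\mathcal E$, and the proof of the equivalences in Section 3.2 applies unchanged. $\square$

When $a_1<0$ and $\theta$ is drawn first, the sampler of van Dyk and Meng converges geometrically from every starting point $(\mu,\theta,t)$. Indeed, its one-step density relative to $\pi$ is $\pi(\mu,t\mid\theta')/\pi(\mu,t)$. This is bounded in $\theta'$, because $\pi(\mu\mid t,\theta')\le\sqrt q\,e^{-t_1}$ and the densities of $t_1$ and $t_2$ given $\theta'$ are bounded as in Lemma 2(iii). The bound $\|K-\Pi\|<1$ then gives the claim.

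### 4.2 Centered nested models

Consider a rooted tree with levels $0,\dots,r-1$, where $r\geq2$ and every node above the last level has a child. The root carries the effect $\mu$. Each effect at level $k\geq1$ is normal, with the effect of its parent as mean and with variance $\sigma_k^2$. Each leaf has at least one observation, which is normal around the leaf effect with variance $\sigma_r^2$. This is the hierarchically centered parametrization of Gelfand, Sahu and Carlin (1995).

**Corollary 2.** *Assume (A) and propriety. With a flat prior on $\mu$, the single-site Gibbs sampler is geometrically ergodic if and only if $a_k<0$ for $1\le k\le r-1$. With a normal prior on $\mu$, it is geometrically ergodic if and only if $a_k<0$ for $2\le k\le r-1$.*

*Proof.* For the single-site sampler, the aligned subspaces are the coordinate subspaces. Let $q_k$ be the number of nodes at level $k$, so that $w_k=q_k+2a_k$ for $1\le k\le r-1$. If $a_k\ge0$, then $\{0,k\}$ is a trap. The space $L_{\{0,k\}}$ is a coordinate subspace only when $k=1$ and the prior on $\mu$ is normal. This proves necessity.

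For sufficiency, let $S$ be a trap other than $\{0,\dots,r\}$, and let $k'$ be the largest index not in $S$. The components after $k'$ involve only levels $k'$ and deeper, and their constraints force those levels to vanish. The components before $k'$ involve only shallower levels, and their nonzero rows are linearly independent.

Deleting from $S$ an index $k$ with $1\le k<k'$ therefore lowers the rank by $q_k$, and (4) forces $a_k\ge0$. Under the stated conditions, $S$ contains no such $k$, except possibly $k=1$ when the prior on $\mu$ is normal. Hence $L_S$ is a coordinate subspace. $\square$

For $r=2$ and a normal prior on $\mu$, the condition is empty. This removes the restrictions in Hobert and Geyer (1998). With two or more levels of random effects, the sampler is geometrically ergodic under uniform priors on their standard deviations, provided the posterior is proper. It is not geometrically ergodic under inverse gamma or half-Cauchy priors, whether the prior on $\mu$ is flat or normal.

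### 4.3 Mixed models in standard form

Let $Y=X\beta+Zu+\varepsilon$, where $u=(u_1,\dots,u_{r-1})$, and the $u_k\sim\mathrm N(0,\sigma_k^2I)$ and $\varepsilon\sim\mathrm N(0,\sigma_r^2I)$ are independent. Partition the coordinates of $(\beta,u)$ into $J$ blocks in any way. Put $F=(X\ Z)$ if $\beta$ has a flat prior, and $F=Z$ if it has a proper normal prior. Let $F_j$ consist of the columns of $F$ that belong to block $j$.

**Corollary 3.** *Assume (A) and propriety.*

*(i) The Gibbs sampler is geometrically ergodic if $\sum_j\operatorname{rank}F_j=\operatorname{rank}F$. This condition is also necessary if $w_r\ge\operatorname{rank}F$, and in particular if $a_r\ge0$.*

*(ii) For any partition, adding one location step along $\ker F$ makes the sampler geometrically ergodic. Under the normal prior, this step holds $\beta$ fixed.*

*Proof.* The space $L_{\{0,r\}}$ is $\ker F$, with $\beta=0$ under the normal prior. Counting dimensions shows that it is aligned exactly when the ranks add up. The set $\{0,r\}$ is a trap exactly when $w_r\ge\operatorname{rank}F$.

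Every other $L_S$ with $0\in S$ is a coordinate subspace, or the intersection of one with $L_{\{0,r\}}$. For a partition of the coordinates, intersections of aligned subspaces are aligned, which proves (i). After the extra step is added, every subspace of $L_{\{0,r\}}$ is aligned, which proves (ii). $\square$

Suppose that $u_1$ and $u_2$ are random intercepts for two crossed factors, and that no block contains coordinates of both. Adding a constant to $u_1$ and subtracting it from $u_2$ leaves $Zu$ unchanged, so $\ker F$ is not aligned. If $a_r\ge0$, the sampler is not geometrically ergodic, even when every prior is proper and conjugate.

The remedy in (ii) is a translation move of the kind studied by Liu and Sabatti (2000). It is a normal draw whose dimension is the nullity of $F$.

## 5 Discussion

When (a) holds, Poisson's equation has a square integrable solution for every $g\in L_2(\pi)$, so the central limit theorem holds for every such $g$. The convergence hypothesis of the regenerative method is also met. When (a) fails, the theorem identifies a repair: add a location step along $L_S$ for each trap $S$ that violates it.

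The result is qualitative. The proof of Proposition 1 gives no numerical bound on the gap. The slow regions of Section 3 lie in the tails of the posterior, and they may carry little mass for a large data set. Failure of (d) shows that some square integrable function has unbounded scaled variance, but a given function of interest may still satisfy a central limit theorem.

Theorem 1 does not cover unstructured covariance matrices, variances that are products of several parameters, or variance priors with light tails. For blocks that contain both variances and locations, a gap for the split sampler is always inherited, since enlarging a block increases $\|f-Pf\|$. We have proved the converse only for the sampler in Corollary 1. In general such a block may jump out of a trap, and the corresponding criterion remains open.

# APPENDICES

## A Background on Gibbs Operators

A kernel $K$ is *geometrically ergodic* if, for some $\rho<1$ and some function $c(z)$ that is finite $\pi$-almost everywhere,

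$$\|K^N(z,\cdot)-\pi\|_{\rm TV}\le c(z)\rho^N\qquad\text{for all }N .$$

On the null set where $Q_k(x)=0$, we define the $k$th variance step as if $Q_k(x)=1$. Each step has a positive density on its fiber, and the directions of the fibers span $\mathbb R^{n+r}$. So a systematic scan has a transition law equivalent to Lebesgue measure, and every scan is irreducible and aperiodic. For such chains we use two published results.

1. If $\|K-\Pi\|<1$ on $L_2(\pi)$, then $K$ is geometrically ergodic (Kontoyiannis and Meyn, 2012, Theorem 1.3).
2. If $K$ is geometrically ergodic, then $\rho$ and $c$ can be chosen with $\int c\,d\pi<\infty$ (Roberts and Rosenthal, 1997, Proposition 2.1).

Part (i) of the next lemma is known (Badea, Grivaux and Müller, 2011; Chlebicka et al., 2025). We include a short proof.

**Lemma 9.** *Let $K$ be a product, or a mixture with positive weights, of $m$ Gibbs steps, and let $\mathcal E(f)=\sum_P\|f-Pf\|^2$.*

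*(i) If $\operatorname{Var}_\pi f\le C\mathcal E(f)$ for all $f$, then $\|K-\Pi\|<1$.*

*(ii) $\langle f,f-K^Nf\rangle\le(N\mathcal E(f))^{1/2}\|f\|$.*

*Proof.* For orthogonal projections $P_1,\dots,P_M$, put $f_0=f$ and $f_i=P_if_{i-1}$. Then

$$\sum_i\|f_{i-1}-f_i\|^2=\|f\|^2-\|f_M\|^2 .$$

Since $\|f-P_if\|\le\|f-f_i\|$, a product satisfies $\mathcal E(f)\le m^2(\|f\|^2-\|Kf\|^2)$. A mixture is positive semidefinite and satisfies $\langle f,f-Kf\rangle\ge c\,\mathcal E(f)$. Applying these bounds to centered $f$ proves (i).

For (ii), note that

$$\langle f,f-f_M\rangle=\sum_i\langle f-P_if,\ f_{i-1}-f_i\rangle\le\Big(\sum_i\|f-P_if\|^2\Big)^{1/2}\|f\| .$$

The operator $K^N$ is a product, or an average of products, for which the last sum is at most $N\mathcal E(f)$. $\square$

## B Technical Details

### B.1 Proof of Lemma 1

Stewart (1989) and Todd (1990) proved that, if $A$ has full column rank, then $\|(A^TDA)^{-1}A^TD\|$ is bounded over all positive diagonal matrices $D$. Apply this to the matrix obtained by stacking the $A_k$, with weights $e^{-2t_k}$. This gives (i).

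Order the indices so that $t_{k_0}\le\dots\le t_{k_r}$. Put $L^{-1}=\mathbb R^n$, $L^i=L_{\{k_0,\dots,k_i\}}$ and $E_i=L^{i-1}\ominus L^i$. Write $v=\sum_iv^i$ with $v^i\in E_i$. Then

$$|v^i|_t\le Ce^{-t_{k_i}}|v^i|,\qquad|v^i|\le\operatorname{dist}(v,L^i)\le Ce^{t_{k_i}}|v|_t .$$

There are only finitely many orderings, so uniformly in $t$,

$$|v|_t^2\asymp\sum_ie^{-2t_{k_i}}|v^i|^2 . \tag{15}$$

Taking determinants, for any $R>|t|$ we get

$$-\tfrac12\log\det H(t)=\sum_it_{k_i}\dim E_i+O(1)=nR-\int_{-R}^R\operatorname{rk}S_t(u)\,du+O(1).$$

This proves (ii).

The conditional standard deviation of $\ell(x)$ is the dual norm of $\ell$ with respect to $|\cdot|_t$. By (15), it is $\asymp e^{t_{k_i}}$, where $i$ is the last index for which $\ell$ does not vanish on $E_i$. This proves (iii).

Finally, let $H_S=\sum_{k\in S}e^{-2t_k}A_k^TA_k$. Then $h(S)=\operatorname{tr}(H^{-1}H_S)$. The eigenvalues of $H^{-1}H_S$ lie in $[0,1]$, and exactly $\operatorname{rk}(S)$ of them are nonzero. Under the separation assumption in (iv), we have $v^TH_Sv\ge(1-Ce^{-2M})v^THv$ on $L_S^\perp$. The min-max principle completes the proof. $\square$

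### B.2 Proof of Lemma 2

Drop the subscript $k$. The density of $t$ is $p(t)\propto\exp\{-\chi/2-\phi(t)\}$. It is log-concave, and $p'=(\chi-\phi')p$.

The ratio of the density of $\chi$ to the chi-squared density with $w$ degrees of freedom is proportional to $e^{wt-\phi(t)}$. This is nondecreasing in $t$, and hence nonincreasing in $\chi$, which gives (i).

Since $p$ is unimodal and vanishes at $\pm\infty$, we have $\int(gp)'=0$. This is (ii).

Because $(\log p)'\ge-w$, we have $1\ge\int_0^\infty p(t)e^{-ws}ds=p(t)/w$. On $[t^*,\infty)$ we have $\chi\le1$ and $\phi(t)=wt+O(1)$, so $p(t)\le Cp(t^*)e^{-w(t-t^*)}$. This proves (iii). $\square$

### B.3 Proof of Lemma 3

Let $1_D\in\mathbb R^r$ be the indicator vector of $D$.

For (i), we may assume that $w^-(D)$ is finite. Consider points within distance one of $-s1_D$, for $s\ge0$. Evaluating at the common zero shows that $\mathrm{RSS}$ is bounded there. Lemma 1(ii) gives $\det H^{-1/2}\asymp e^{-s\operatorname{rk}(D)}$. Convexity gives $\phi_k(t_k)\le C-w_k^-s$ for $k\in D$. Thus

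$$\pi(t)\ge c\exp\{s(w^-(D)-\operatorname{rk}(D))\}.$$

For (ii), consider points within distance one of $s1_D$. Again $\mathrm{RSS}$ is bounded, and

$$\pi(t)\ge c\exp\big\{s\big(n-\operatorname{rk}(\{0,\dots,r\}\setminus D)-w(D)\big)\big\}.$$

In both cases the region has infinite volume, so integrability forces the coefficient of $s$ to be negative. $\square$

### B.4 Individual starting points

Suppose that (b) holds, $K$ is a systematic scan, and $\mathbb R^n=\bigoplus_jV_j$. Start at $z=(x,t)$ with $Q_k(x)>0$ for all $k\ge1$. Let $z=z_0,z_1,\dots,z_{J+r}=z'$ be the states visited in one scan.

Call a random variable $\zeta$ *light* if $\mathrm Ee^{\epsilon\zeta}<\infty$ for some $\epsilon>0$ that does not depend on $z$. Sums and positive multiples of light variables are light. Put

$$\Lambda(x,t)=|t|+\log(1+|x|)+\sum_{k\ge1}\log^-Q_k(x).$$

We claim that $\Lambda(z_i)\le C\Lambda(z_{i-1})+\zeta_i$ with $\zeta_i$ light.

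For a variance step, this follows from Lemma 2(iii) and Lemma 2(i), since $-2t_k=\log\chi_k-\log Q_k$. For a location step, the eigenvalues of $H$ lie between $ce^{-2|t|}$ and $Ce^{2|t|}$, which gives the required bound on $\log(1+|x|)$. In that step, each $Q_k$ either is unchanged or is at least the square of a normal variable with standard deviation at least $ce^{-|t|}$. This gives the bound on $\log^-Q_k$. The claim follows, and so $|t'|$ is light.

Next, $\Phi=-\log\pi$ is convex on each fiber, and the fibers have dimension at most $n$. A convex function $V\ge0$ on $\mathbb R^d$ with $V(0)=0$ satisfies $V(u/2)\le V(u)/2$, and hence $\int e^{-V/2}\le2^d\int e^{-V}$. Apply this to $\Phi$ minus its minimum on the fiber. It follows that each $\Phi(z_i)-\Phi(z_{i-1})$ is light, and so $\Phi(z')$ is light.

The transition density $k(z'\mid z)$ is a constant multiple of the product of the $J+r$ conditional densities. Each of these is at most $Ce^{n(|t|+|t'|)}$. Therefore $\log\{k(z'\mid z)/\pi(z')\}$ is light. In other words, $k(\cdot\mid z)/\pi\in L_{1+\epsilon}(\pi)$ for some $\epsilon\in(0,1]$ that does not depend on $z$.

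The adjoint of $K^N-\Pi$ has norm at most $2$ on $L_1(\pi)$, and at most $\|K-\Pi\|^N$ on $L_2(\pi)$. By the Riesz–Thorin theorem, its norm on $L_{1+\epsilon}(\pi)$ is at most $C\rho^N$ for some $\rho<1$. Hence

$$\|K^{N+1}(z,\cdot)-\pi\|_{\rm TV}\le C\rho^N\|k(\cdot\mid z)/\pi\|_{1+\epsilon}.\qquad\square$$
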